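# Variable Smoothing with Ravine Search: Superpolynomial Convergence for Tame DC Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth function plus a difference-of-convex (DC) function composed with a smooth mapping. The variable smoothing algorithm of Yazawa, Kume and Yamada brings both the smoothing parameter and the gradient of the surrogate function below $\varepsilon$ in $O(\varepsilon^{-3})$ iterations. We couple its gradient step with a search that extrapolates along the floors of ravines, at the cost of one extra evaluation per iteration. The new algorithm keeps the $O(\varepsilon^{-3})$ bound under the original assumptions. If the data are definable in an o-minimal structure, it needs only $O(\varepsilon^{-\alpha})$ iterations for **every** $\alpha>0$. For globally subanalytic data, the count is polylogarithmic in $1/\varepsilon$. These two bounds require no descent assumption, growth condition, genericity or boundedness of the iterates. We apply them to robust phase retrieval.

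## I. Introduction

We study the following class of problems, taken from Yazawa, Kume and Yamada [1].

**Problem I.1** (DC composite problem).

$$
\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x):=h(x)+(f-g)\circ\mathfrak S(x),
$$

where

- (a) $h:\mathbb R^d\to\mathbb R$ and $\mathfrak S:\mathbb R^d\to\mathbb R^n$ have Lipschitz continuous derivatives;
- (b) $f,g:\mathbb R^n\to\mathbb R$ are $L$-Lipschitz, become convex after adding $\frac\eta2\|\cdot\|^2$ for some $\eta>0$, and have computable proximity operators;
- (c) $\inf F>-\infty$.

Typical choices of $f-g$ are the $\ell_1$ norm, the minimax concave penalty (MCP), the capped $\ell_1$ norm and the trimmed $\ell_1$ norm. They serve as sparsity penalties and as robust losses.

The algorithm of [1] takes Armijo gradient steps on the surrogate function

$$
F^{\langle\mu\rangle}:=h+({}^\mu f-{}^\mu g)\circ\mathfrak S,
$$

which is built from Moreau envelopes, while $\mu=\mu_k$ decreases to zero with $\sum_k\mu_k=\infty$. Its analysis uses the *descent assumption*: for some $\varpi_1,\varpi_2>0$, all $x,y$ and all $\mu\in(0,(2\eta)^{-1}]$,

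$$
F^{\langle\mu\rangle}(y)\le F^{\langle\mu\rangle}(x)+\langle\nabla F^{\langle\mu\rangle}(x),y-x\rangle+\tfrac12(\varpi_1+\varpi_2/\mu)\|y-x\|^2. \tag{1}
$$

The main theorem [1, Thm. III.6] states that $\liminf_k\|\nabla F^{\langle\mu_k\rangle}(x_k)\|=0$. It follows from a bound of order $(\sum_{l\le k}\mu_l)^{-1/2}$ on the smallest gradient norm, which the extended version [2] retains. With $\mu_k\asymp k^{-1/3}$, this bound gives a pair $(x,\mu)$ with

$$
\mu\le\varepsilon,\qquad\|\nabla F^{\langle\mu\rangle}(x)\|\le\varepsilon \tag{2}
$$

in $O(\varepsilon^{-3})$ iterations.

The models that motivate Problem I.1 are *tame*, that is, definable in an o-minimal structure. We show that, on tame data, a single algorithm replaces the exponent $3$ by every positive number (Theorem III.7). The algorithm uses only function values, first derivatives and proximity operators. It is not told the structure or any Lipschitz constant.

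**Table I.** Iterations sufficient for (2). The last two bounds hold in expectation and almost surely.

| Algorithm | Assumption beyond Problem I.1 | Iterations |
|---|---|---|
| [1], [2] | (1) | $O(\varepsilon^{-3})$ |
| Algorithm 2 | (1) | $O(\varepsilon^{-3})$ |
| Algorithm 2 | definable data | $O(\varepsilon^{-\alpha})$ for every $\alpha>0$ |
| Algorithm 2 | globally subanalytic data | $O\big((\log\frac1\varepsilon)^{3\cdot2^d}\big)$ |

The improvement is asymptotic, and its constants depend on the instance and the dimension. The added search is recursive, so the method is not inner-loop-free in the sense of [1]. However, the gradient steps never wait for the search, and Table I counts every evaluation that the search makes.

**Related works.** Variable smoothing for $g\equiv0$ was developed in [3], [4]. Recent single-loop methods for related composite problems have polynomial complexity [5], [6]; in particular, [6] obtains $O(\varepsilon^{-5/2})$ for a KKT residual. Kurdyka–Łojasiewicz analyses of variable smoothing with a linear inner mapping appear in [7], [8]. For one fixed smooth definable function with bounded gradient trajectories, the gradient method has the rate $o(1/k)$ [9]. Nearly linear convergence on nonsmooth functions is known locally, under quadratic growth and further regularity [10]. Symbolic algorithms solve semialgebraic problems [11], but they need the defining formulas. For general smooth functions, a polynomial worst-case lower bound holds already in the plane [12]. We know of no earlier superpolynomial rate that covers all definable instances of Problem I.1.

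Several ingredients are borrowed. Extrapolation through points on a valley floor is the ravine method of Gelfand and Tsetlin [13], and interpolating predictors are standard in numerical continuation [14]. A random anchor regularizes homotopy paths in [15]. Measuring progress along a definable curve is in the spirit of Kurdyka [16]. Lemma III.3 is a quantitative Sard estimate of the kind developed in [17], and Lemma III.4 uses monotonicity of derivatives as in [18]. Reducing $\mu$ once the gradient is small is a standard rule [19], as is the use of random trial points [20]. Our contribution is the resulting search and the bound on its cost, which is uniform as $\mu\to0$.

**Notation.** $B_R$ is the open Euclidean ball of radius $R$ about the origin. The vector $\nabla_{\le i}\Phi$ is $\nabla\Phi$ with its last $d-i$ entries set to zero. An *evaluation* computes the value and gradient of a surrogate function at one point. Arithmetic is exact. The letter $C$ denotes deterministic constants that may change from line to line.

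## II. Preliminary

**Definition II.1** (DC critical point [1]). With $\partial$ denoting the regular subdifferential, $x$ is *DC critical* if $0\in\partial(h+f\circ\mathfrak S)(x)-\partial(g\circ\mathfrak S)(x)$.

**Definition II.2** (Moreau envelope). For $\psi\in\{f,g\}$ and $0<\mu\le(2\eta)^{-1}$, set

$$
{}^\mu\psi(z):=\min_{z'}\Big\{\psi(z')+\frac1{2\mu}\|z'-z\|^2\Big\}.
$$

The unique minimizer is $\operatorname{prox}_{\mu\psi}(z)$.

**Fact II.3** (Properties of the surrogate function [1, Fact II.5, Thm. III.2], [3]).

- (a) ${}^\mu\psi\to\psi$ pointwise as $\mu\to0$. The gradient $\nabla{}^\mu\psi(z)=(z-\operatorname{prox}_{\mu\psi}(z))/\mu$ is $\mu^{-1}$-Lipschitz and has norm at most $L$.
- (b) If $\mu_j\to0$, $x_j\to\bar x$ and $\nabla F^{\langle\mu_j\rangle}(x_j)\to0$, then $\bar x$ is DC critical.

For $\mu'\le\mu\le2\mu'$, inserting $\operatorname{prox}_{\mu\psi}(z)$ into the definition of ${}^{\mu'}\psi(z)$ gives $0\le{}^{\mu'}\psi-{}^\mu\psi\le L^2(\mu-\mu')$. Chaining these inequalities and putting $F^{\langle0\rangle}:=F$, we obtain

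$$
|F^{\langle\mu\rangle}-F^{\langle\mu'\rangle}|\le L^2|\mu-\mu'|\qquad(0\le\mu,\mu'\le(2\eta)^{-1}). \tag{3}
$$

An *o-minimal structure* is a class of subsets of the spaces $\mathbb R^m$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections, and whose subsets of $\mathbb R$ are finite unions of points and intervals. Its members are called *definable*, as are maps with definable graphs. The globally subanalytic sets form one such structure. A *definable family* consists of the fibers of one definable set.

**Fact II.4** (Uniform tameness [21], [22]). The following hold for the members of a definable family, with bounds depending only on the family and, in (b), on $r$.

- (a) The number of connected components is bounded. In particular, finite members have bounded cardinality.
- (b) The domain of a function of one variable splits into boundedly many points and open intervals, and on each interval the function is $C^r$ and monotone. Hence curves in a fixed bounded set have bounded length.
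- (c) Cell decomposition and definable choice can be performed uniformly in the parameters. The boundary of a definable set has empty interior.
- (d) If $Y\subset\mathbb R^m$ has empty interior and lies in a ball of radius $H\ge1$, then its $\delta$-neighborhood has volume at most $CH^{m-1}\delta$ for $0<\delta\le1$.

Part (d) is a standard consequence of (a); see [17]. Indeed, shift a grid of mesh $\delta$ so that $Y$ has empty relative interior in each grid hyperplane. A closed grid cube that meets $Y$ either contains a component of $Y$ or meets $Y$ in a face. Induction on $m$ bounds the number of such cubes by $C(H/\delta)^{m-1}$.

**Fact II.5** (Preparation theorem [23], [24]). Let $\zeta(u,t)$ be a globally subanalytic function, where $t\in\mathbb R$. Its domain splits into finitely many globally subanalytic pieces. Each piece either has at most one point over every $u$, or carries a representation

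$$
\zeta(u,t)=c_0(u)\,|t-\vartheta(u)|^{q_0}\,V(\psi(u,t)),\qquad t\ne\vartheta(u).
$$

Here $\psi$ is a bounded map with entries $c_l(u)|t-\vartheta(u)|^{q_l}$, all exponents are rational, and $V$ is real analytic and zero-free near the closure of the range of $\psi$.

## III. Variable Smoothing Algorithm with Ravine Search

### A. Design of Ravine Search

Given a starting point $x^\circ$, draw an *anchor* $a$ uniformly from $x^\circ+[0,1]^d$, and set

$$
\Phi:=F^{\langle\mu\rangle}+\frac\lambda2\|\cdot-a\|^2. \tag{4}
$$

For a tolerance $\sigma\in(0,1)$ and an integer *order* $r$, define

$$
r_d:=r,\qquad\sigma_d:=\sigma,\qquad r_{i-1}:=34d\,r_i^2,\qquad\sigma_{i-1}:=\sigma_i^{34dr_i}. \tag{5}
$$

Then $\sigma_i=\omega^{r_i}$ for every $i$, where $\omega:=\sigma^{1/r}$.

At level $i$, write $x=(y,t,w)\in\mathbb R^{i-1}\times\mathbb R\times\mathbb R^{d-i}$ and keep $w$ fixed. The floor of the ravine is the set where $\nabla_y\Phi=0$. The search locates several nearby points of this set very accurately, and then extrapolates through them.

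> **Algorithm 1.** Ravine search $\mathrm{RS}_i(x)$, with parameters $(\Phi,\sigma,r)$.
>
> If $i=0$, return $x$. Otherwise, while $\|\nabla_{\le i}\Phi(x)\|>\sigma_i$, perform the following *round* at $x=(y,t,w)$.
>
> 1. For $0\le l<r_i^2$, set $t_l:=\sigma_i^5\lfloor t/\sigma_i^5\rfloor+l\sigma_i^{21d}$ and $(y_l,t_l,w):=\mathrm{RS}_{i-1}(y,t_l,w)$.
> 2. Take a smallest closed ball that is centered at one of the $y_l$ and contains $y_{l'}$ for at least $r_i$ indices $l'$. Let $J$ consist of $r_i$ such indices.
> 3. Let $P$ be the polynomial curve of degree less than $r_i$ with $P(t_l)=y_l$ for $l\in J$.
> 4. Replace $x$ by a point with the least value of $\Phi$ among $x$, $\;x-\sigma_i\nabla_{\le i}\Phi(x)$, $\;(y_0,t_0,w)$, and all points $(P(t_0+\theta),t_0+\theta,w)$ for which $|\theta|$ is a power of two in $[\sigma_i^7,\sigma_i^{-1}]$.
>
> Return $x$.

For $i=1$ the variable $y$ is absent, and a round is a line search. We analyze the search under either part of the next assumption.

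**Assumption III.1** (Tame data).

- **(A)** $h,f,g,\mathfrak S$ are definable in a common o-minimal structure.
- **(B)** Either $h,f,g,\mathfrak S$ are globally subanalytic, or $F$ is coercive and their restrictions to all balls are globally subanalytic.

**Remark III.2** (Examples). Semialgebraic data satisfy (B). So do coercive models with real analytic $h,\mathfrak S$ and semialgebraic $f,g$. Data built from semialgebraic functions, $\exp$ and $\log$ satisfy (A), whether or not $F$ is coercive [22]. This includes the logistic loss, the Cauchy loss and the log-sum penalty.

The first lemma shows that the random anchor makes the ravine floor well conditioned.

**Lemma III.3.** Let $G:\Omega\to\mathbb R^m$ belong to a fixed definable family. Suppose that $\Omega\subset\mathbb R^m$ is an open ball of radius at most $H$, where $H\ge1$, and that $G$ is $H$-Lipschitz. Let $p$ be uniform on a cube with side length in $[H^{-1},1]$, and let $\delta,\chi\in(0,1]$. With probability at least $1-CH^{3m}\delta$, where $C$ depends only on the family:

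- (a) distinct solutions of $G(y)=p$ are at least $\delta$ apart;
- (b) every $y\in\Omega$ with $\|G(y)-p\|\le\delta\chi$ lies within $\chi$ of a solution.

*Proof.* Take a cell decomposition compatible with the $m$-dimensional set $\{(G(y),y):y\in\Omega\}$. It splits the $p$-space into boundedly many open cells $U$ and a set $Y$ with empty interior. Over each $U$, the solutions of $G(y)=p$ are given by boundedly many continuous maps $\xi:U\to\Omega$.

The map $G$ is injective on each $\xi(U)$. Thus (a) holds for $p\in U$ unless some $\xi(p)$ lies within $\delta$ of the boundary of $\xi(U)$. By Fact II.4(c),(d) and the Lipschitz bound, such $p$ form a set of volume at most $CH^{2m-1}\delta$.

Next, let $Z$ be the part of $\Omega$ covered by the hyperplanes of a grid of mesh $\chi/\sqrt m$. At most $CH/\chi$ hyperplanes meet $\Omega$. Each of these sections is covered by $C(H^2/(\delta\chi))^{m-1}$ balls of radius $\delta\chi/H$. Therefore the $\delta\chi$-neighborhood of $G(Z)$ has volume at most $CH^{2m-1}\delta$. The $\delta\chi$-neighborhood of $Y$ meets the sampling cube in volume at most $C\delta$.

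For $p$ outside these two neighborhoods, the closed ball of radius $\delta\chi$ about $p$ lies in one cell $U$. Its image under each $\xi$ is connected and misses $Z$, so it lies in one grid cube. A point $y$ as in (b) equals $\xi(G(y))$ for some $\xi$, and hence $\|y-\xi(p)\|\le\chi$.

The sampling cube has volume at least $H^{-m}$, which gives the stated probability. ∎

The second lemma shows that the floor is very smooth away from a few points.

**Lemma III.4.** Consider a definable family of sets

$$
\Gamma\subset\{(y,t)\in\mathbb R^m\times\mathbb R:\|y\|<R,\ |t|<R\}
$$

with finite fibers over $t$, together with functions $v:\Gamma\to\mathbb R$. The radius $R$ may be one of the parameters. There are constants $M$ and $\Lambda\ge2e$ and a function $\nu$, depending only on the family, with the following property.

For each member and each $r\ge1$, there is a set $\Sigma\subset[-R,R]$ of at most $\nu(r)$ points, including $\pm R$, such that over every component of $(-R,R)\setminus\Sigma$, the set $\Gamma$ consists of at most $M$ disjoint graphs of $C^r$ maps $\xi$. For each such *branch*, $t\mapsto v(\xi(t),t)$ is monotone and

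$$
\frac{\|\xi^{(l)}(t)\|}{l!}\le\Lambda R\Big(\frac\Lambda{\operatorname{dist}(t,\Sigma)}\Big)^l\qquad(1\le l\le r). \tag{6}
$$

If the family is globally subanalytic, $\nu$ can be taken constant.

*Proof.* Fact II.4(a) bounds the size of the fibers by some $M$. Ordering each fiber lexicographically gives $M$ definable partial maps of $t$. By Fact II.4(b), we can choose $\Sigma$ so that, on each component, each map is either undefined or $C^r$. We can also make its coordinates, their first $r$ derivatives and $v(\xi(t),t)$ monotone there.

Let $\zeta$ be a coordinate of a branch. Since $\zeta^{(l-1)}$ and $\zeta^{(l)}$ are monotone, so is $|\zeta^{(l)}|$. Hence $|\zeta^{(l)}|\ge|\zeta^{(l)}(t)|$ on one side of $t$. On that side, form the $l$-th finite difference with spacing $D/l$, where $D<\operatorname{dist}(t,\Sigma)$. The mean value theorem gives

$$
(D/l)^l\,|\zeta^{(l)}(t)|\le2^lR.
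$$

Because $l^l\le e^l\,l!$, this proves (6) with $\Lambda=\max\{2e,\sqrt m\}$.

In the globally subanalytic case, apply Fact II.5 to each coordinate $\zeta$, with $u$ the parameter of the family. Let $\Sigma$ consist of $\pm R$ and the following points of $[-R,R]$: the boundary points of the fibers of the pieces, the centers $\vartheta(u)$, and the points needed for monotonicity of $v(\xi(t),t)$. This set does not depend on $r$.

A complex change of $t$ by at most $c'|t-\vartheta(u)|$ multiplies each power in the representation by $1+O(c')$. It therefore moves the bounded map $\psi$ by $O(c')$. For a sufficiently small $c'>0$, independent of $(u,t)$, the function $\zeta$ thus extends holomorphically to this disc, with modulus at most $C|\zeta(u,t)|\le CR$. Cauchy's estimates give (6) for all $l$. ∎

We can now bound the cost of the search. Under the second alternative of (B), the radius $R$ below is fixed, and the constants may depend on it.

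**Theorem III.5** (Cost of ravine search). Suppose (A) or (B). There are constants $\sigma_*,r_*,C>0$ and a function $\nu$, which is constant under (B), such that the following holds for all $x^\circ$ and $\mu\in(0,(2\eta)^{-1}]$. Let

$$
\sigma\le\sigma_*,\qquad r_*\le r\le\log_2(1/\sigma),\qquad\sigma\le\lambda\le1,\qquad1\le R\le1/\sigma.
$$

Assume that, for every anchor,

- (i) $\{\Phi\le\Phi(x^\circ)+1\}\subset B_R$;
- (ii) on $B_{R+1}$, the norm and the Lipschitz constant of $\nabla\Phi$ are at most $1/\sigma$.

Then, with probability at least $1-C\sigma^2$, the call $\mathrm{RS}_d(x^\circ)$ returns a point $z$ with $\Phi(z)\le\Phi(x^\circ)$ and $\|\nabla\Phi(z)\|\le\sigma$ after at most

$$
C\sigma^{-9d/r}\prod_{i=1}^d\nu(r_i)\,r_i^3 \tag{7}
$$

evaluations.

*Proof.* For each level $i$ and each $w$, let $\Gamma$ be the set

$$
\{(y,t):(y,t,w)\in B_R,\ \nabla_y\Phi(y,t,w)=0\}
$$

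with its infinite fibers over $t$ deleted. These sets form a definable family with parameters $(\mu,\lambda,a,R,w)$. Under the second alternative of (B), this uses the fact that a Moreau envelope on a bounded set involves only the values of $f$ or $g$ on a bounded set.

Apply Lemma III.4 with $v=\Phi$, and take $M,\Lambda,\nu$ valid at all levels. Put $r_*:=\max\{7,M\}$, and choose $\sigma_*$ with $8\Lambda^2\sigma_*\le1$ and $d\sigma_*^4\le1$. Since $\omega\le1/2$, we have $r_i^2\le2^{r_i}\le1/\sigma_i$.

*Step 1: a good event.* Define the deterministic grids

$$
\mathcal G_i:=\{b+l\sigma_i^{21d}:b\in\sigma_i^5\mathbb Z\cap(-R,R),\ 0\le l<r_i^2\}.
$$

They satisfy $|\mathcal G_i|\le3\sigma_i^{-7}\le\sigma_i^{-8}$. For $i\ge2$ and $(t,w)\in\mathcal G_i\times\dots\times\mathcal G_d$, apply Lemma III.3 on the corresponding slice of $B_R$, with

$$
G(y)=\nabla_yF^{\langle\mu\rangle}(y,t,w)+\lambda y,\qquad p=\lambda(a_1,\dots,a_{i-1}),
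$$

$$
H=\sigma_i^{-1},\qquad\delta_i=\sigma_i^{12d},\qquad\chi_i=\sigma_i^{22dr_i}.
$$

Here $G-p=\nabla_y\Phi$. There are at most $\sigma_i^{-8d}$ slices, so the total failure probability is at most

$$
C\sum_{i=2}^d\sigma_i^{-8d-3d+12d}\le C\sigma^2.
$$

Fix an anchor for which no failure occurs. In each of these slices, the zeros of $\nabla_y\Phi$ are $\delta_i$-separated and therefore finite in number. Since $\sigma_{i-1}\le\delta_i\chi_i$, every point of the slice with $\|\nabla_y\Phi\|\le\sigma_{i-1}$ lies within $\chi_i$ of such a zero. For $i=1$, both statements are trivial.

*Step 2: the induction.* Say that a call $\mathrm{RS}_i(y,t,w)$ is *admissible* if $w\in\mathcal G_{i+1}\times\dots\times\mathcal G_d$ and

$$
\Phi(y,t,w)\le\Phi(x^\circ)+\sum_{i'>i}\sigma_{i'}^4.
$$

The top call is admissible. We prove by induction on $i$ that an admissible call terminates, and that for $i\ge1$ it has at most $C\nu(r_i)r_i\omega^{-8}$ rounds. The case $i=0$ is immediate.

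Fix an admissible call at level $i\ge1$. Write $s=\sigma_i$, $\delta=\delta_i$ and $\chi=\chi_i$. Let $\Phi_q$ be the value at the start of round $q$. By (i), all current points lie in $B_R$. By (ii), the gradient candidate ensures that every completed round satisfies

$$
\Phi_{q+1}\le\Phi_q-s^3/2. \tag{8}
$$

Also $|t_l-t|\le s^5$, so $\Phi(y,t_l,w)\le\Phi_q+s^4$. These points lie in $B_R$, and hence $t_l\in\mathcal G_i$. The recursive calls are thus admissible, and they terminate. By Step 1, their outputs satisfy

$$
\Phi(y_l,t_l,w)\le\Phi_q+s^4,\qquad\operatorname{dist}(y_l,\Gamma_{t_l})\le\chi, \tag{9}
$$

where $\Gamma_t$ is the fiber over $t$.

Let $\Sigma$ be the set of Lemma III.4 for the order $r_i$, and put $D:=\operatorname{dist}(t_0,\Sigma)\le R$. Call the round *singular* if $D<s^5$, and *regular* otherwise.

*Step 3: singular rounds.* Assign to a singular round $q$ a point $(y^*,t_0)\in\Gamma$ with $\|y^*-y_0\|\le\chi$. Put $v^*:=\Phi(y^*,t_0,w)$. Since $(y_0,t_0,w)$ is a candidate, (9) gives

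$$
\Phi_{q+1}-s^4\le v^*\le\Phi_q+2s^4.
$$

If a round $q'\ge q+2$ received the same point, (8) would give $v^*\le v^*+3s^4-s^3/2<v^*$. Each point is therefore assigned at most twice. There are at most $2|\Sigma|$ possible values of $t_0$, so there are at most $4M|\Sigma|$ singular rounds.

*Step 4: a regular round selects one branch.* We have

$$
0\le t_l-t_0\le s^{21d-1}\le s^8\delta\le D/2.
$$

Within $D/2$ of $t_0$, (6) gives $\|\xi'\|\le2\Lambda^2R/D\le s^{-7}$ for every branch. By (9), each $y_l$ is thus associated with a branch $\xi$ such that

$$
\|y_l-\xi(t_l)\|\le\chi,\qquad\|y_l-\xi(t_0)\|\le2s\delta. \tag{10}
$$

Outputs associated with the same branch are at most $4s\delta$ apart. Outputs associated with different branches are at least $\delta-4s\delta>4s\delta$ apart. Among the $r_i^2$ outputs, at least $r_i$ share a branch, because $M\le r_i$. The ball chosen by the algorithm therefore has radius at most $4s\delta$, and all indices in $J$ belong to one branch $\xi$.

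Assign this branch to the round, and put $v(t):=\Phi(\xi(t),t,w)$. By (9), (10) and (ii),

$$
v(t_0)\le\Phi_q+2s^4. \tag{11}
$$

*Step 5: extrapolation.* For each branch, fix a direction in which $v$ is nonincreasing. Choose $\theta$ in that direction so that $|\theta|$ is a power of two with

$$
\frac{\omega^7D}{8\Lambda}<|\theta|\le\frac{\omega^7D}{4\Lambda}.
$$

Since $\omega^7\ge s$, we have $s^7\le|\theta|\le(2s)^{-1}$, so the algorithm tries this $\theta$. Moreover, $|t_0+\theta-t_l|\le2|\theta|$ for every $l$.

By (6), interpolating the exact values $\xi(t_l)$, $l\in J$, would give an error at $t_0+\theta$ of at most

$$
\Lambda R\,(2\Lambda/D)^{r_i}(2|\theta|)^{r_i}\le\Lambda R\,\omega^{7r_i}\le\Lambda s^6.
$$

Each Lagrange basis polynomial has modulus at most $(2|\theta|/s^{21d})^{r_i-1}\le s^{-22d(r_i-1)}$ at that point. Using $y_l$ in place of $\xi(t_l)$ therefore adds an error of at most

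$$
r_i\chi\,s^{-22d(r_i-1)}=r_is^{22d}\le s^{21}.
$$

Hence $\|P(t_0+\theta)-\xi(t_0+\theta)\|\le s^5$, and

$$
\Phi_{q+1}\le v(t_0+\theta)+s^4. \tag{12}
$$

*Step 6: counting regular rounds.* Suppose that a round $q'\ge q+2$, with base point $t_0'$, receives the same branch. Then (8), (11) and (12) give

$$
v(t_0')\le v(t_0+\theta)+3s^4-s^3/2<v(t_0+\theta).
$$

By monotonicity, $t_0'$ lies beyond $t_0+\theta$ in the chosen direction. Thus, for rounds with the same parity and the same branch, the intervals between $t_0$ and $t_0+\theta$ are disjoint.

Each of these intervals lies in $\{\operatorname{dist}(\cdot,\Sigma)\ge s^5/2\}$ and has mass at least $\omega^7/(12\Lambda)$ for the measure $dt/\operatorname{dist}(t,\Sigma)$. The part of the branch's domain in that set has mass at most $2\ln(2R/s^5)\le14\ln(1/s)$.

There are at most $M|\Sigma|$ branches, and $\ln(1/s)\le r_i/\omega$. Together with Step 3, this bounds the number of rounds by $C\nu(r_i)r_i\omega^{-8}$, which completes the induction.

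*Step 7: evaluations.* A round makes $r_i^2$ recursive calls and evaluates at most $Cr_i/\omega$ candidates. If $E_i$ is the largest cost of an admissible call at level $i$, then $E_0=0$ and

$$
E_i+1\le C\nu(r_i)r_i^3\omega^{-9}(E_{i-1}+1).
$$

This proves (7). ∎

### B. Proposed Algorithm and Its Convergence Analysis

The best order depends on the unknown function $\nu$. Only logarithmically many orders are relevant, so Algorithm 2 runs all of them in turn.

> **Algorithm 2.** Variable smoothing with ravine search.
>
> **Input:** $\hat x_0\in\mathbb R^d$, $\;0<\mu_1\le\min\{1,(2\eta)^{-1}\}$, $\;\gamma_{\rm init}>0$, $\;\rho,c\in(0,1)$.
>
> For each *stage* $j=1,2,\dots$, set $\mu_j:=2^{1-j}\mu_1$ and $F_j:=F^{\langle\mu_j\rangle}$, and proceed as follows with fresh random draws.
>
> 1. Draw $u_j$ uniformly from $[-\ln(j+1),\ln(j+1)]^d$. Let $x^\circ$ be whichever of $\hat x_{j-1},u_j$ has the smaller value of $F_j$. Set $x:=x^\circ$.
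> 2. Form $\Phi$ in (4) with $\mu=\mu_j$ and $\lambda=\mu_j^3$. Put $\sigma:=\mu_j^5$. Initialize one copy of $\mathrm{RS}_d(x^\circ)$ for each integer $r\in[7,\log_2(1/\sigma)]$.
> 3. While $\|\nabla F_j(x)\|>\mu_j$, perform the following *iteration*.
>    - Replace $x$ by $x-\gamma\nabla F_j(x)$, where $\gamma$ is the first of $\gamma_{\rm init},\rho\gamma_{\rm init},\dots$ that lowers $F_j$ by at least $c\gamma\|\nabla F_j(x)\|^2$.
>    - Advance the next unfinished copy in cyclic order, if there is one, by one evaluation. If it returns $z$ with $\|\nabla F_j(z)\|\le\mu_j$, set $x:=z$.
> 4. Output $\hat x_j:=x$ and discard the copies.

We count the setup of each stage as one more iteration. Let $T(\varepsilon)$ be the total number of iterations up to the end of the first stage with $\mu_j\le\varepsilon$. At that time, $(\hat x_j,\mu_j)$ satisfies (2).

**Lemma III.6** (Bounds without tameness). For Problem I.1, the following hold for all outcomes of the random draws.

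- (a) $F(\hat x_j)\le\min\{F(\hat x_{j-1}),F(u_j)\}+C\mu_j$.
- (b) The anchor, the gradient iterates and the set $\{\Phi\le\Phi(x^\circ)+1\}$ of stage $j$ lie in $B_{R_j}$, where $R_j=C\mu_j^{-3/2}\ge1$. On $B_{R_j+1}$, the norm and the Lipschitz constant of $\nabla\Phi$ are at most $C\mu_j^{-4}$. If $F$ is coercive, $R_j$ can be taken independent of $j$.
- (c) Stage $j$ has at most $C\mu_j^{-6}$ iterations, and at most $C\mu_j^{-3}$ under (1).

*Proof.* The maps $\nabla h$ and $\mathrm D\mathfrak S$ grow at most linearly. Thus Fact II.3(a) gives, on $B_R$ with $R\ge1$,

$$
\|\nabla F_j\|\le CR,\qquad\operatorname{Lip}(\nabla F_j)\le CR^2/\mu_j. \tag{13}
$$

Put $\Delta_j:=F_j(x^\circ)-\inf F_j$, which is finite by (3). Each gradient step lowers $F_j$ by at least $c\mu_j$ times its length. The gradient iterates therefore stay within $\Delta_j/(c\mu_j)$ of $x^\circ$.

If the quadratic upper bound holds with constant $\kappa$ at the trial points, backtracking gives

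$$
\gamma\ge\min\{\gamma_{\rm init},\,2\rho(1-c)/\kappa\}. \tag{14}
$$

By (13), the stepsizes within a stage are bounded away from zero. Hence every stage terminates.

Any point $z$ returned by a search satisfies $F_j(z)\le\Phi(z)\le\Phi(x^\circ)\le F_j(x^\circ)+d\mu_j^3/2$. With (3), this proves (a). Since $\sum_j\mu_j<\infty$, it follows that $\Delta_j\le C$.

If $\Phi(x)\le\Phi(x^\circ)+1$, then $\mu_j^3\|x-a\|^2\le2\Delta_j+d+2$. All points listed in (b) are therefore within $C\mu_j^{-3/2}$ of $x^\circ$. Summing this geometric sequence over the stages, and using $\|u_j\|\le\sqrt d\ln(j+1)$, gives the radius $R_j$. The derivative bounds follow from (13). The values of $F$ at the gradient iterates and on $\{\Phi\le\Phi(x^\circ)+1\}$ are uniformly bounded above, which proves the assertion for coercive $F$.

Finally, all backtracking trial points lie in $B_{CR_j}$. So (13) and (14) give $\gamma\ge\mu_j^4/C$ in general, while (1) gives $\gamma\ge\mu_j/C$. Each gradient step lowers $F_j$ by at least $c\gamma\mu_j^2$, and (c) follows. ∎

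**Theorem III.7** (Convergence theorem). Apply Algorithm 2 to Problem I.1 with arbitrary inputs, and let $\varepsilon\to0$.

- **(a)** We have $\lim_j\|\nabla F_j(\hat x_j)\|=0$, and every cluster point of $(\hat x_j)$ is DC critical. Under (1), $T(\varepsilon)=O(\varepsilon^{-3})$.
- **(b)** Under (A), both in expectation and almost surely,
$$
T(\varepsilon)=O(\varepsilon^{-\alpha})\qquad\text{for every }\alpha>0.
$$
- **(c)** Under (B), both in expectation and almost surely,
$$
T(\varepsilon)=O\big((\log(1/\varepsilon))^{3\cdot2^d}\big).
$$
- **(d)** Suppose that $F$ is coercive and that (A) or (B) holds. Then, almost surely, $F(\hat x_j)-\min F\le C\mu_j$ for all sufficiently large $j$.

*Proof.* (a) Every stage terminates with $\|\nabla F_j(\hat x_j)\|\le\mu_j$. The claims follow from Fact II.3(b) and Lemma III.6(c).

(b) By Lemma III.6(b), conditions (i) and (ii) of Theorem III.5 hold for all large $j$, with $\sigma=\mu_j^5$, $\lambda=\mu_j^3$ and $R=R_j$. For large $j$, a point $z$ returned by a search also ends the stage, because

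$$
\|\nabla F_j(z)\|\le\sigma+\lambda\|z-a\|\le\mu_j^5+C\mu_j^{3/2}\le\mu_j.
$$

Fix $r\ge r_*$, and condition on everything that precedes the draw of the anchor. There are $O(j)$ copies of the search. Hence, with probability at least $1-C\mu_j^{10}$, stage $j$ has at most

$$
C_r\,j\,\mu_j^{-45d/r}
$$

iterations, where $C_r$ is independent of $j$.

The failure probabilities are summable, so almost surely this bound holds for all large $j$. By Lemma III.6(c), failure adds at most $C\mu_j^4$ to the expected length of the stage. Choose $r>45d/\alpha$ and sum over the stages. There are countably many orders, so one event of probability one serves for all $\alpha$.

(c) Repeat this argument with $r=\lfloor\log_2(1/\sigma)\rfloor=O(j)$, taking $R$ fixed if $F$ is coercive. Now $\sigma^{-1/r}\le4$ and $\nu$ is constant. From (5), $34d\,r_i=(34d\,r)^{2^{d-i}}$. Thus (7) is at most $Cj^{3(2^d-1)}$. Multiplying by the $O(j)$ copies and summing over the $O(\log(1/\varepsilon))$ stages proves the claim.

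(d) For large $j$, a fixed nonempty open set contains $u_j$ with probability at least a positive constant times $(\ln(j+1))^{-d}$. By the second Borel–Cantelli lemma, each set $\{F<\min F+1/N\}$, $N\in\mathbb N$, is almost surely sampled infinitely often. Lemma III.6(a) and $\sum_j\mu_j<\infty$ then give $F(\hat x_j)\to\min F$.

To obtain the rate, take $B_R$ containing all $\hat x_j$, and set

$$
W_\mu:=\{F^{\langle\mu\rangle}(x):x\in B_R,\ \|\nabla F^{\langle\mu\rangle}(x)\|\le\mu\}.
$$

Choose definably a point $x(\mu,v)$ that witnesses $v\in W_\mu$. Differentiating $v=F^{\langle\mu\rangle}(x(\mu,v))$ gives $1\le\mu\|\partial_vx\|$ at all but finitely many $v\in W_\mu$. By Fact II.4(b), $W_\mu$ has measure at most $C\mu$.

Over a sufficiently short interval $(0,\bar\mu)$, the set $\{(\mu,v):v\in W_\mu\}$ is a finite union of graphs and bands. The bands have width at most $C\mu$. Let $e(\mu)$ be one of the graphs or the midline of one of the bands, and put $x_e(\mu):=x(\mu,e(\mu))$. After shrinking $\bar\mu$, both $e$ and $x_e$ are $C^1$, and (3) gives

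$$
|e'(\mu)|\le L^2+\mu\|x_e'(\mu)\|.
$$

The curve $x_e$ has finite length, so $|e(\mu)-e(0+)|\le C\mu$. Consequently, $W_\mu$ lies within $C\mu$ of a fixed finite set.

The values $F_j(\hat x_j)\in W_{\mu_j}$ converge to $\min F$. Thus $\min F$ belongs to this finite set and is eventually the element nearest to $F_j(\hat x_j)$. Applying (3) once more proves (d). ∎

**Remark III.8** (Interpretation of Theorem III.7). Let $j(k)$ be the last stage completed within $k$ iterations. Under (A), almost surely,

$$
\mu_{j(k)}+\|\nabla F_{j(k)}(\hat x_{j(k)})\|=O(k^{-N})\qquad\text{for every }N.
$$

The corresponding guarantee in [1], [2] is $O(k^{-1/3})$. Under (B), the bound becomes $O(\exp(-c'k^{1/(3\cdot2^d)}))$ for some $c'>0$. For coercive $F$, the global optimality gap eventually obeys the same bounds. That last conclusion relies on the samples $u_j$, and the time at which it takes effect may be very large.

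These gains do not come from uncounted computation. In stage $j$, backtracking needs $O(j)$ function values, and the work of a search between two evaluations is polynomial in $r_1\le(Cj)^{2^{d-1}}$. Therefore (b) also bounds the total number of oracle calls and arithmetic operations. So does (c), with a larger power of the logarithm.

## IV. Application to Robust Phase Retrieval

Let $a_1,\dots,a_n\in\mathbb R^d$ be measurement vectors. Suppose that $b_i=\langle a_i,x^\star\rangle^2$ except at some outliers. The model of [1] is

$$
\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x):=\varphi\big((\langle a_i,x\rangle^2-b_i)_{i=1}^n\big), \tag{15}
$$

where $\varphi=f-g$ is the $\ell_1$ norm, MCP, the capped $\ell_1$ norm or the trimmed $\ell_1$ norm, decomposed as in [1, Table I]. The trimmed $\ell_1$ norm with parameter $K$ is the sum of the $n-K$ smallest absolute values of the entries.

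**Proposition IV.1.**

- (a) For each of these losses, all measurements and every initial point, the polylogarithmic bound of Theorem III.7(c) holds for (15).
- (b) Let $\varphi$ be the trimmed $\ell_1$ norm. Suppose that $x^\star\ne0$, that there are at most $K$ outliers, that $n\ge2K+2d-1$, and that any $d$ of the $a_i$ are linearly independent. Then, almost surely, for some $c'>0$,
$$
\min_\pm\|\hat x_{j(k)}\pm x^\star\|=O\big(\exp(-c'k^{1/(3\cdot2^d)})\big).
$$

*Proof.* The data are semialgebraic and $F\ge0$, which gives (a).

For (b), note that $F(x^\star)=0$. At any $x$, the $n-K$ retained residuals include a set $I$ of at least $2d-1$ inliers. For unit vectors $u$ and $v$, at most $2d-2$ of the products $\langle a_i,u\rangle\langle a_i,v\rangle$ vanish. By compactness, and because there are finitely many sets $I$, some $c_1>0$ satisfies

$$
F(x)\ge\sum_{i\in I}|\langle a_i,x-x^\star\rangle\langle a_i,x+x^\star\rangle|\ge c_1\|x-x^\star\|\,\|x+x^\star\|\ge c_1\|x^\star\|\min_\pm\|x\pm x^\star\|.
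$$

In particular, $F$ is coercive. The claim follows from Theorem III.7(c),(d). ∎

## V. Conclusion

Adding a ravine search to variable smoothing preserves the $O(\varepsilon^{-3})$ guarantee of [1]. It lowers the complexity below every power of $1/\varepsilon$ on definable data, and to a power of $\log(1/\varepsilon)$ on globally subanalytic data. The search requires very high precision, and we make no claim about its practical speed. We leave open whether a non-recursive update can achieve the same rates, and whether the exponent of the logarithm can be made polynomial in $d$.

## References

[1] K. Yazawa, K. Kume and I. Yamada, "Variable smoothing algorithm for inner-loop-free DC composite optimizations," arXiv:2503.13990.

[2] K. Yazawa, K. Kume and I. Yamada, "A DC composite optimization via variable smoothing for robust phase retrieval with nonconvex loss functions," arXiv:2604.07686.

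[3] A. Böhm and S. J. Wright, "Variable smoothing for weakly convex composite functions," *J. Optim. Theory Appl.*, vol. 188, 2021.

[4] K. Kume and I. Yamada, "A variable smoothing for weakly convex composite minimization with nonconvex constraint," arXiv:2412.04225.

[5] H. Zhang, N. Marumo, T. K. Pong and A. Takeda, "Complexity and convergence analysis of a single-loop SDCAM for Lipschitz composite optimization and beyond," arXiv:2512.24059.

[6] L. Li, K. Deng, J. Hu and C. Cui, "Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization," arXiv:2611.40934.

[7] M. Tao, "Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka–Łojasiewicz framework," arXiv:2609.28306.

[8] J. Xu, G. Li and T. K. Pong, "Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods," arXiv:2610.26263.

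[9] C. Josz, "Global convergence of the gradient method for functions definable in o-minimal structures," arXiv:2303.03534.

[10] D. Davis and L. Jiang, "A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth," *Found. Comput. Math.*, 2025.

[11] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[12] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM J. Optim.*, vol. 3, 1993.

[13] I. M. Gelfand and M. L. Tsetlin, "The principle of nonlocal search in automatic optimization systems," *Dokl. Akad. Nauk SSSR*, vol. 137, 1961.

[14] E. L. Allgower and K. Georg, *Numerical Continuation Methods*. Springer, 1990.

[15] S.-N. Chow, J. Mallet-Paret and J. A. Yorke, "Finding zeroes of maps: homotopy methods that are constructive with probability one," *Math. Comp.*, vol. 32, 1978.

[16] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, 1998.

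[17] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[18] J. Pila and A. J. Wilkie, "The rational points of a definable set," *Duke Math. J.*, vol. 133, 2006.

[19] X. Chen, "Smoothing methods for nonsmooth, nonconvex minimization," *Math. Program.*, vol. 134, 2012.

[20] F. J. Solis and R. J.-B. Wets, "Minimization by random search techniques," *Math. Oper. Res.*, vol. 6, 1981.

[21] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[22] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[23] J.-M. Lion and J.-P. Rolin, "Théorème de préparation pour les fonctions logarithmico-exponentielles," *Ann. Inst. Fourier*, vol. 47, 1997.

[24] A. Parusiński, "Lipschitz stratification of subanalytic sets," *Ann. Sci. École Norm. Sup.*, vol. 27, 1994.
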